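# Consistent Partial Identification from Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial learner succeeds on a function if it outputs exactly one hypothesis infinitely often and this hypothesis is correct. Jain and Stephan showed that partial learners which are consistent on all inputs learn more from the canonical text than from arbitrary texts. This paper asks what happens when the arguments are drawn independently from a recursive probability distribution, and which distributions are better than others. For learners consistent on all inputs, a complete answer is given. Every class learnable from $\mu$ is learnable from $\nu$ iff the conditional probabilities of $\mu$ are bounded by a constant multiple of those of $\nu$, up to a summable error. It turns out that random data can be strictly better than sorted data. All Poisson distributions have the same power, which exceeds that of the canonical text. Above them, the geometric distributions form a strictly increasing chain. Power laws are isolated: no distribution is strictly better or strictly worse than a given power law. For learners which need to be consistent only on the target class, the comparison is also characterized and is shown to be strictly finer.

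## 1 Introduction

Suppose that a learner receives the graph of a recursive function, pair by pair, and conjectures a program after each pair. In Gold's model [6], the conjectures have to converge to a correct program. Osherson, Stob and Weinstein [11] asked only that exactly one program be conjectured infinitely often and that it be correct. Under this criterion of *partial learning*, one learner identifies all recursive functions, whatever the order of the data.

The order becomes important once every conjecture has to be *consistent* with the data on which it is made [2]. Jain and Stephan [9] combined partial learning with three forms of this requirement.

- A **ConsPart**-learner is defined and consistent on all data from functions in the target class.
- An **RConsPart**-learner is, in addition, defined on all other data.
- A **TConsPart**-learner is defined and consistent on all data.

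They proved that **TConsPart** from arbitrary texts collapses to consistent learning in the limit. From the canonical text $(0,f(0)),(1,f(1)),\ldots$, on the other hand, it contains classes which are not even behaviourally correctly learnable.

Data obtained by sampling are neither sorted nor arranged by an adversary. One might expect their value to lie between these two cases. We show that this is never strictly so: a distribution which is no better than the canonical text is exactly as good. Many familiar distributions are strictly better, and others are incomparable with it. This leads to the question of this paper: *when is one sampling distribution at least as useful as another?*

The closest earlier work is [9]. Grieser [7] separated canonical from arbitrary texts for consistent learning in the limit. Further variants of partial learning were studied by Gao and Stephan [4] and by Gao, Stephan and Zilles [5]. Stochastic texts for learning languages in the limit were considered by Angluin [1], Kapur and Bilardi [10] and Rossmanith [12]. Barmpalias and Stephan [3] considered partial learning where the measure itself is the target. The comparison of sampling distributions for consistent partial learning does not seem to have been considered.

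Sections 2 and 3 provide the definitions and two basic lemmas. Section 4 contains the main result, Theorem 10: $\mathbf{TConsPart}^\mu\subseteq\mathbf{TConsPart}^\nu$ iff there are a constant $C$ and a summable sequence $(\varepsilon_y)$ with
$$\mu(y\mid U)\le C\,\nu(y\mid U)+\varepsilon_y\qquad\text{for all } y\in U\subseteq\mathbb N .$$

Section 5 compares random texts with the canonical text, for all three criteria. A distribution $\mu$ is at least as good as the canonical text iff its hazard rate is bounded away from $0$. It is at most as good iff $\sum_y\mu(y+1)/\mu(y)<\infty$ (Theorem 11). For **TConsPart**-learning of $\{0,1\}$-valued functions, the distribution makes no difference (Theorem 12).

Section 6 determines the positions of the Poisson distributions, the geometric distributions and the power laws (Theorems 13 and 14). Section 7 characterizes the inclusions for **ConsPart** (Theorem 16). For that criterion, even changing the probabilities by bounded factors can change what is learnable (Theorem 17).

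## 2 Preliminaries

Let $\varphi$ be an acceptable programming system with Blum complexity measure $\Phi$. Let $pad$ be a one-one recursive function with $\varphi_{pad(e,k)}=\varphi_e$. Classes $\mathcal C$ consist of total recursive functions, and $\mathcal Z$ is the class of functions which are $0$ almost everywhere. Intervals are sets of natural numbers, and $\max\emptyset=0$.

SEQ is the set of finite sequences of pairs $(x,y)$ which give no argument two values. For $\sigma\in\mathrm{SEQ}$, $\mathrm{content}(\sigma)$ is the finite function listed by $\sigma$, and $\arg(\sigma)$ is its domain. We say that $\sigma$ is *from* $f$ if $\mathrm{content}(\sigma)\subseteq f$. An index $e$ is *consistent* with $\sigma$ if $\mathrm{content}(\sigma)\subseteq\varphi_e$.

For a finite function or sequence $\eta$, $\|\eta\|$ is the largest argument or value occurring in it. The *0-extension* of $\sigma$ extends its content by the value $0$. We write $ext(\sigma)$ for an effectively obtained index of this function which depends only on the function.

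A *text* for $f$ is an infinite sequence $T$ listing exactly the graph of $f$, and $T[n]$ is its prefix of length $n$. A *learner* is a partial recursive map $M$ from SEQ to $\mathbb N$. It is consistent on $\sigma$ if $M(\sigma)$ is defined and consistent with $\sigma$. It *succeeds* on a text $T$ for $f$ if it is defined on all $T[n]$, outputs exactly one number infinitely often, and this number is an index of $f$.

**Definition 1** A *distribution* is a uniformly recursive sequence of positive reals $\mu(0),\mu(1),\ldots$ with sum $1$. A *source* is a distribution or the symbol $can$.

- The *draws* $X_0,X_1,\ldots$ of a distribution $\mu$ are independent with law $\mu$. The draws of $can$ are $X_n=n$.
- The *sample* at time $n\ge1$ is $S_n=\{X_0,\ldots,X_{n-1}\}$. Furthermore, $T_f=(X_0,f(X_0)),(X_1,f(X_1)),\ldots$, which is almost surely a text for $f$.
- For $y\in U$, $\mu(y\mid U)$ is the probability that $y$ is the first element of $U$ to be drawn. The *hazard rate* is $r_\mu(y)=\mu(y\mid[y,\infty))$.
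- A family $\mathcal D$ of nonempty finite sets is *recurrent* for a source if, almost surely, $S_n\in\mathcal D$ for infinitely many $n$.

For a distribution, $\mu(y\mid U)=\mu(y)/\mu(U)$. For $can$, this probability is $1$ if $y=\min U$ and $0$ otherwise.

The Hewitt–Savage law [8] states that an event about an i.i.d. sequence has probability $0$ or $1$ if it is invariant under finite permutations of the sequence. Hence, if $\mathcal D$ is not recurrent, then almost surely $S_n\notin\mathcal D$ for almost all $n$. Adding or removing finitely many sets does not affect recurrence.

Every source has a recursive *length bound* $\ell$ such that, almost surely,
$$n\le \ell(\max S_n)\quad\text{for almost all } n. \tag{1}$$
For $can$, take $\ell(m)=m+1$. For a distribution, choose $\ell(m)$ with $\mu([0,m])^{\ell(m)}<2^{-m}$ and apply the Borel–Cantelli lemma.

## 3 Partial Learning from Random Texts

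**Definition 2** Let $\mu$ be a source. Suppose that, for every $f\in\mathcal C$, the learner $M$ almost surely succeeds on $T_f$.

- $M$ $\mathbf{ConsPart}^\mu$-*identifies* $\mathcal C$ if it is consistent on all sequences from functions in $\mathcal C$.
- $M$ $\mathbf{RConsPart}^\mu$-*identifies* $\mathcal C$ if, in addition, it is total.
- $M$ $\mathbf{TConsPart}^\mu$-*identifies* $\mathcal C$ if it is consistent on all of SEQ.

The same names denote the collections of identifiable classes. We write $\mu\preceq\nu$ for $\mathbf{TConsPart}^\mu\subseteq\mathbf{TConsPart}^\nu$, and use $\prec$ and $\equiv$ for proper inclusion and equality.

For $\mu=can$ these are the criteria of [9], since a learner can be made to output $ext(\sigma)$ on all noncanonical $\sigma$. For a distribution, every finite sequence from $f$ has positive probability. So consistency on all these sequences is the same as almost sure consistency on $T_f$.

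The first lemma isolates the padding technique used in [9, Theorem 6].

**Lemma 3** *Let $F$ be a partial recursive map from* SEQ *to explicitly given finite sets of indices. There is a learner $M_F$ with the following properties.*

**(a)** *If $F$ is defined on all prefixes of $\sigma$, then $M_F(\sigma)$ is defined. If also all members of $F(\sigma)$ are consistent with $\sigma$, then so is $M_F(\sigma)$.*

**(b)** *Let $T$ be a text for $f$ such that every $F(T[n])$ is defined and consists of indices consistent with $T[n]$. If some index is in $F(T[n])$ for infinitely many $n$, then $M_F$ succeeds on $T$.*

**Proof.** If $F(\sigma)=\emptyset$, output $pad(ext(\sigma),2|\sigma|+1)$. Otherwise let $e=\min F(\sigma)$ and output $pad(e,2p)$, where $p$ counts the prefixes $\tau$ of $\sigma$ for which $F(\tau)$ has a member below $e$. Part (a) is clear.

For (b), let $e$ be the least index occurring in infinitely many $F(T[n])$. By consistency, $\varphi_e=f$. Smaller indices occur only finitely often. So the counter for $e$ reaches a final value $p$, and $pad(e,2p)$ is output infinitely often. The counter for each $d>e$ tends to infinity, and outputs with odd padding are never repeated. Thus no other number is output infinitely often. $\square$

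Given a learner $M$ for a source with length bound $\ell$, and a nonempty finite function $\eta$, let
$$H_M(\eta)=\{M(\tau):\mathrm{content}(\tau)=\eta,\ |\tau|\le\ell(\max\arg(\tau))\}.$$
This set is regarded as defined when all the computations involved converge. Put $H_M(\emptyset)=\emptyset$.

**Lemma 4** *Let $\mathbf I$ be any of the three criteria and let $\mu,\nu$ be sources.*

**(a)** *If $M$ $\mathbf I^\mu$-identifies $\mathcal C$, then every $f\in\mathcal C$ has an index $e$ for which $\{D:e\in H_M(f|_D)\}$ is recurrent for $\mu$.*

**(b)** *If every family recurrent for $\mu$ is recurrent for $\nu$, then $\mathbf I^\mu\subseteq\mathbf I^\nu$.*

**Proof.** (a) By countable additivity, some fixed index $e$ of $f$ is output infinitely often with positive probability. By (1), the sample then lies in the stated family infinitely often with positive probability. The zero-one law gives recurrence.

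(b) Apply Lemma 3 to $F(\sigma)=H_M(\mathrm{content}(\sigma))$. The learner $M_F$ inherits the totality and consistency required by $\mathbf I$. By (a), it almost surely succeeds on each $f\in\mathcal C$ under $\nu$. $\square$

## 4 Characterizations of the Learning Power

We first describe learnability by complexity bounds and then eliminate all computational notions from the comparison of distributions. For an index $e$ of a total function $f$, let
$$\mathcal D_{e,g}=\Big\{D\ne\emptyset \text{ finite}:\ \max_{x\in D}\Phi_e(x)\le g(\|f|_D\|)\Big\}.$$
For $\mu=can$, the following is the oracle-free case of [9, Theorem 6(b)].

**Theorem 5** *A class $\mathcal C$ is in $\mathbf{TConsPart}^\mu$ iff there is a strictly increasing recursive $g$ such that every $f\in\mathcal C$ has an index $e$ with $\mathcal D_{e,g}$ recurrent for $\mu$.*

**Proof.** ($\Rightarrow$) Let $M$ be the learner. Choose $g(m)$ above all $\Phi_d(x)$ with $d\in H_M(\eta)$, $x\in\mathrm{dom}(\eta)$ and $\|\eta\|\le m$. These finitely many computations converge by consistency. If $e\in H_M(f|_D)$ is an index of $f$, then $D\in\mathcal D_{e,g}$. So Lemma 4(a) applies.

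($\Leftarrow$) Let $F(\sigma)$ consist of those $e\le|\sigma|$ with $\Phi_e(x)\le g(\|\sigma\|)$ and $\varphi_e(x)=y$ for all $(x,y)\in\mathrm{content}(\sigma)$. Apply Lemma 3. $\square$

**Corollary 6** *If $\mu\not\preceq\nu$, then $\mathbf{TConsPart}^\mu\not\subseteq\mathbf{ConsPart}^\nu$. Hence $\mathbf I^\mu\subseteq\mathbf I^\nu$ implies $\mu\preceq\nu$ for each of the three criteria $\mathbf I$.*

**Proof.** Let $\mathcal C$ witness $\mu\not\preceq\nu$, with bound $g$ as in Theorem 5. List indices $e_0,e_1,\ldots$ for $\mathcal Z$ effectively, and enlarge $g$ so that $g(m)\ge\Phi_{e_i}(x)$ for all $i,x\le m$. This shows $\mathcal C\cup\mathcal Z\in\mathbf{TConsPart}^\mu$. A $\mathbf{ConsPart}^\nu$-learner for $\mathcal C\cup\mathcal Z$ would be consistent on all of SEQ, contrary to the choice of $\mathcal C$. $\square$

**Definition 7** An *ordering* is a linear order $\pi(0)\sqsubset\pi(1)\sqsubset\cdots$ given by a recursive permutation $\pi$ of $\mathbb N$. Let $U_y=\{z:y\sqsubseteq z\}$, and let $\mathrm{top}(D)$ be the $\sqsubset$-largest element of $D$. A *marked ordering* is an ordering together with a recursive set $K$ of *keys*. Its *$\mu$-weight* is $\sum_{y\in K}\mu(y\mid U_y)$.

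The next lemma rests on the classical independence of record values; see Shorrock [13].

**Lemma 8** *The family $\{D:\mathrm{top}(D)\in K\}$ is recurrent for $\mu$ iff the marked ordering has infinite $\mu$-weight.*

**Proof.** Let $R_y$ be the event that $y$ is the first element of $U_y$ to be drawn. It holds iff $\mathrm{top}(S_n)=y$ for some $n$. The event $R_y$ is independent of the subsequence of draws in $U_y-\{y\}$, and this subsequence determines all $R_z$ with $y\sqsubset z$. So the events $R_y$ are mutually independent. Almost surely each value of $\mathrm{top}(S_n)$ lasts only finitely long. The claim now follows from the two Borel–Cantelli lemmas. $\square$

Informally, the value at a key is large enough to pay for checking a program on all earlier arguments of the ordering. The construction below realizes this by storing running times in function values, an idea also used in [9, Theorem 15].

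**Theorem 9** *For sources $\mu$ and $\nu$, $\mu\preceq\nu$ iff every marked ordering of infinite $\mu$-weight has infinite $\nu$-weight.*

**Proof.** ($\Leftarrow$) By Theorem 5 and Lemma 8, it suffices to show that each $\mathcal D_{e,g}$ has the form $\{D:\mathrm{top}(D)\in K\}$. Let $f=\varphi_e$ and put
$$b(x)=g(\max\{x,f(x)\}),\qquad c(x)=\max\{\Phi_e(x),b(x)\},\qquad K=\{x:\Phi_e(x)\le b(x)\}.$$
Sort $\mathbb N$ by $c$. Among numbers with the same value of $c$, put the keys last, and break remaining ties by size. As $c$ is recursive and $c(x)\ge x$, this is an ordering. Now $D\in\mathcal D_{e,g}$ iff $\max_D\Phi_e\le\max_D b$. This holds iff the maximum of $c$ on $D$ is attained at a key, that is, iff $\mathrm{top}(D)\in K$.

($\Rightarrow$) Suppose that $(\sqsubset,K)$ has infinite $\mu$-weight and finite $\nu$-weight. By the recursion theorem with parameters, there is a recursive $s$ such that $f_d=\varphi_{s(d)}$ obeys the following rules.

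- If $y\in K$, then $f_d(y)=\max\{\Phi_{s(d)}(x):x\sqsubset y\}$.
- If $y\notin K$, let $m_y$ be the maximum of $y$ and all $x$ and $f_d(x)$ with $x\sqsubset y$. Then $f_d(y)$ is the least number different from all $\varphi_e(y)$ with $e<y$ and $\Phi_e(y)\le\varphi_d(m_y)$.

In the second case $f_d(y)\le y$. If $\varphi_d$ is total, then so is $f_d$, by induction along $\sqsubset$. Let $\mathcal C=\{f_d:\varphi_d\text{ is total}\}$.

Consider any strictly increasing recursive $g=\varphi_d$ and any index $e$ of $f_d$. If $y=\mathrm{top}(D)$ is not a key and $y>e$, then $\|f_d|_D\|\le m_y$ and $\Phi_e(y)>g(m_y)$. Hence $D\notin\mathcal D_{e,g}$. So almost all members of $\mathcal D_{e,g}$ have their top in $K$, and $\mathcal D_{e,g}$ is not recurrent for $\nu$. By Theorem 5, $\mathcal C\notin\mathbf{TConsPart}^\nu$.

Next choose a strictly increasing recursive $G$ with $G(m)\ge\Phi_{s(d)}(y)$ whenever
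$$d,y\le m,\qquad y\in K,\qquad \Phi_{s(d)}(x)\le m\ \text{ for all }x\sqsubset y.$$
This is possible because these conditions are decidable and imply that $f_d(y)$ is defined. Suppose that $\varphi_d$ is total and that $y=\mathrm{top}(D)$ is a key with $y\ge d$. Then the conditions hold for $m=\|f_d|_D\|$, and so $D\in\mathcal D_{s(d),G}$. Thus this family is recurrent for $\mu$, and $\mathcal C\in\mathbf{TConsPart}^\mu$. $\square$

The main result removes the quantifier over orderings. The difficulty is that the sets on which $\mu$ has an advantage over $\nu$ need not be nested, whereas the sets $U_y$ are.

**Theorem 10** *For distributions $\mu$ and $\nu$, $\mathbf{TConsPart}^\mu\subseteq\mathbf{TConsPart}^\nu$ iff there are $C>0$ and $\varepsilon_y\ge0$ with $\sum_y\varepsilon_y<\infty$ such that*
$$\mu(y\mid U)\le C\,\nu(y\mid U)+\varepsilon_y\qquad\text{for all }y\in U\subseteq\mathbb N. \tag{2}$$

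**Proof.** ($\Leftarrow$) Sum (2) over the keys of a marked ordering and use Theorem 9.

($\Rightarrow$) Assume that there are no such $C$ and $(\varepsilon_y)$.

*Claim.* For every $N$ and every $\gamma>0$ there are $N'>N$, a linear order $\sqsubset$ on $[N,N')$ and a set $K\subseteq[N,N')$ such that
$$\sum_{y\in K}\mu(y\mid U_y)>\frac1{100}\qquad\text{and}\qquad\sum_{y\in K}\nu(y\mid U_y)<\gamma,$$
where $U_y=\{z\in[N,N'):y\sqsubseteq z\}\cup[N',\infty)$.

For rational $\gamma$ these are strict inequalities between recursive reals, so such a block can be found by search. Start at $N=0$ and concatenate blocks for $\gamma=1,\frac12,\frac14,\ldots$. The result is a marked ordering of infinite $\mu$-weight and finite $\nu$-weight, which gives $\mu\not\preceq\nu$. It remains to prove the claim.

*Step 1: candidates.* Fix $C>8/\gamma$. Let $\delta(y)$ be the supremum of $\mu(y\mid V)$ over all finite $V\ni y$ with $\mu(y\mid V)>C\nu(y\mid V)$, and let $\delta(y)=0$ if there is no such $V$. With $\varepsilon_y=\delta(y)$, inequality (2) holds for finite $U$, and by taking limits for all $U$. Hence $\sum_y\delta(y)=\infty$.

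For each $y$ with $\delta(y)>0$, choose such a set $V_y$ with $a_y=\mu(y\mid V_y)\ge\delta(y)/2$. If $V_y$ meets $[0,N)$, then $a_y\le\mu(y)/\min_{x<N}\mu(x)$, and these terms have a finite sum. Since also $a_y\le1$, there is a finite set $Y$ with
$$1\le\sum_{y\in Y}a_y\le2\qquad\text{and}\qquad V_y\subseteq[N,\infty)\ \text{ for all }y\in Y.$$

*Step 2: scales.* Let $Y_k=\{y\in Y:2^{-k-1}<\mu(V_y)\le2^{-k}\}$. Among the sets $V_y$ with $y\in Y_k$, let $B_k$ be one of largest $\nu$-measure. Put $B_k=\emptyset$ if $Y_k=\emptyset$. As $\mu(y)=a_y\mu(V_y)$,
$$\mu(Y_k\cup B_k)\le 2\cdot2^{-k}+2^{-k}=3\cdot 2^{-k}.$$

*Step 3: keys.* Form $J\subseteq Y$ by including each element independently with probability $1/2$. Call $y\in Y_k$ *good* if $y\in J$ and
$$\nu\big(\{y\}\cup(B_k-J)\big)\ge\nu(B_k)/4 .$$
Given $y\in J$, the expectation of $\nu((B_k\cap J)-\{y\})$ is at most $\nu(B_k)/2$. By Markov's inequality, this quantity exceeds $3\nu(B_k)/4$ with probability at most $2/3$. So each $y\in Y$ is good with probability at least $1/6$. We can therefore fix $J$ such that the set $K$ of good elements satisfies $\sum_{y\in K}a_y\ge1/6$.

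*Step 4: the order.* Choose $N'$ so large that $V_y\subseteq[N,N')$ for all $y\in Y$, and that $\mu([N',\infty))\le2^{-k}$ whenever $Y_k\ne\emptyset$. Assign ranks to the elements of $[N,N')$ as follows.

- Elements of $K\cap Y_k$ have rank $2k$.
- An element outside $J$ which lies in some $B_k$ has rank $2k+1$, for the largest such $k$.
- All other elements have rank $-1$.

Sort $[N,N')$ by increasing rank, breaking ties arbitrarily. For $y\in K\cap Y_k$,
$$\{y\}\cup(B_k-J)\ \subseteq\ U_y\ \subseteq\ [N',\infty)\cup\bigcup_{j\ge k}(Y_j\cup B_j).$$
The right inclusion gives $\mu(U_y)\le7\cdot2^{-k}\le14\mu(V_y)$. The left inclusion gives $\nu(U_y)\ge\nu(B_k)/4\ge\nu(V_y)/4$. Therefore
$$\sum_{y\in K}\mu(y\mid U_y)\ge\frac1{14}\sum_{y\in K}a_y\ge\frac1{84},\qquad\sum_{y\in K}\nu(y\mid U_y)\le\frac4C\sum_{y\in K}a_y\le\frac8C<\gamma .$$
This proves the claim. $\square$

## 5 Random versus Canonical Text

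The comparison with the canonical text has the same answer for all three kinds of consistency.

**Theorem 11** *Let $\mu$ be a distribution and let $\mathbf I$ be $\mathbf{ConsPart}$, $\mathbf{RConsPart}$ or $\mathbf{TConsPart}$.*

**(a)** *$\mathbf I^{can}\subseteq\mathbf I^\mu$ iff $\inf_y r_\mu(y)>0$.*

**(b)** *$\mathbf I^\mu\subseteq\mathbf I^{can}$ iff $\sum_y\mu(y+1)/\mu(y)<\infty$. In this case $\mathbf I^\mu=\mathbf I^{can}$.*

**Proof.** Write $r=r_\mu$ and $t_y=\mu([y,\infty))$. Then $0<r(y)<1$ and $t_{y+1}=(1-r(y))t_y$.

(a) ($\Rightarrow$) If the infimum is $0$, search for $y_0<y_1<\cdots$ with $r(y_i)<2^{-i}$. The natural ordering with these keys has infinite $can$-weight and finite $\mu$-weight. By Theorem 9 and Corollary 6, the inclusion fails.

($\Leftarrow$) Let $r(y)\ge\delta>0$ for all $y$. Then $\mu(y)/t_n\ge\delta(1-\delta)^{-(n-y)}$ for $y<n$. Let the draws take place at the jump times of a Poisson process of rate $1$. The first occurrences of the numbers $y$ are then independent exponential variables with rates $\mu(y)$. At time $1/t_n$, the sample equals $[0,n)$ with probability
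$$\exp(-1)\prod_{y<n}\big(1-\exp(-\mu(y)/t_n)\big)\ \ge\ \exp(-1)\prod_{j\ge1}\big(1-\exp(-\delta(1-\delta)^{-j})\big).$$
The right side is a positive constant. So for every infinite set $A$, with positive probability, the sample takes the value $[0,n)$ for infinitely many $n\in A$. By the zero-one law, every family containing infinitely many initial segments is recurrent for $\mu$. These are exactly the families recurrent for $can$, so Lemma 4(b) applies.

(b) ($\Leftarrow$) The ratios $\mu(y+1)/\mu(y)$ tend to $0$. Hence, for large $y$, we have $t_{y+1}\le2\mu(y+1)$ and $1-r(y)\le2\mu(y+1)/\mu(y)$. By the Borel–Cantelli lemma, almost surely all but finitely many $y$ are drawn before every larger number. Then almost all $S_n$ are initial segments. So every family recurrent for $\mu$ is recurrent for $can$, and Lemma 4(b) applies. As $r(y)\to1$, part (a) gives equality.

($\Rightarrow$) By Corollary 6, $\mu\preceq can$. In the natural ordering, exchange $y$ and $y+1$ for all even $y$, and let these numbers $y+1$ be the keys. Then $U_{y+1}=[y,\infty)$, so the $can$-weight is $0$. Do the same for odd $y$. Applying Theorem 9 to both marked orderings gives
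$$\sum_y q_y<\infty,\qquad\text{where }q_y=\mu(y+1)/t_y=(1-r(y))\,r(y+1).$$
For large $y$, $r(y)\le1/2$ implies $r(y+1)\le2q_y\le1/2$. If $r(y)\le1/2$ held infinitely often, it would therefore hold for almost all $y$, and $\sum_y r(y)$ would be finite. This contradicts $\prod_{y<n}(1-r(y))=t_n\to0$. So $r(y)>1/2$ for almost all $y$, and for these $y$ we have $\mu(y+1)/\mu(y)\le2q_y$. $\square$

The classes constructed in Theorem 9 use large function values. The next result shows that $\{0,1\}$-valued functions cannot take their place.

**Theorem 12** *For a class $\mathcal C$ of $\{0,1\}$-valued functions, membership in $\mathbf{TConsPart}^\mu$ does not depend on the source $\mu$.*

**Proof.** Let $\mu,\nu$ be sources. There is a strictly increasing recursive $v$ with $v(k)>k$ and the following property under both sources: almost surely, for almost all $k$, all of $0,\ldots,k$ are drawn before any number $\ge v(k)$. For a distribution $\mu$, it suffices to make $\sum_{j\le k}\mu([v(k),\infty))/\mu(j)<2^{-k}$.

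Let $g$ witness $\mathcal C\in\mathbf{TConsPart}^\mu$ as in Theorem 5. Let $e$ be an index of $f\in\mathcal C$ with $\mathcal D_{e,g}$ recurrent for $\mu$. A sufficiently late sample $D$ with $v(k)\le\max D<v(k+1)$ contains $[0,k]$ and satisfies $\|f|_D\|=\max D$. Hence, for infinitely many $k$,
$$\max_{x\le k}\Phi_e(x)\le g(v(k+1)).$$
For each large such $k$, take $j$ with $v(j)\le k<v(j+1)$. Under $\nu$, almost surely for almost all these $k$, the sample at the first occurrence of $j$ is contained in $[0,k]$. As it contains $j$, it belongs to $\mathcal D_{e,g'}$, where $g'(m)=g(v(v(m+1)))$. So $g'$ witnesses $\mathcal C\in\mathbf{TConsPart}^\nu$. $\square$

## 6 Comparison of Standard Distributions

For recursive reals $\lambda>0$, $0<p<1$ and $\alpha>1$, consider the distributions
$$\mathrm{Poi}_\lambda(x)\propto\lambda^x/x!,\qquad\mathrm{Geo}_p(x)\propto p^x,\qquad\mathrm{Zipf}_\alpha(x)\propto(x+1)^{-\alpha}.$$
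The next theorem shows that some disorder helps the learner. The reason is that a random sample can skip an expensive argument and collect a key beyond it, which the canonical text never does.

**Theorem 13** *For all recursive $\lambda,\lambda'>0$ and $0<p<q<1$,*
$$can\ \prec\ \mathrm{Poi}_\lambda\ \equiv\ \mathrm{Poi}_{\lambda'}\ \prec\ \mathrm{Geo}_p\ \prec\ \mathrm{Geo}_q .$$

**Proof.** Let $y\in U$ and $k=y-\min U$. Then
$$(1-p)p^k\le\mathrm{Geo}_p(y\mid U)\le p^k .$$
So (2) holds for $\mathrm{Geo}_p$ and $\mathrm{Geo}_q$ with $C=1/(1-q)$ and $\varepsilon_y=0$. For the reverse comparison, fix $k\ge1$, take $U=\{y-k,y\}$ and let $y\to\infty$. Then (2) would give $(1-q)q^k\le Cp^k$ for all $k$, which is false. Thus $\mathrm{Geo}_p\prec\mathrm{Geo}_q$.

We have $\mathrm{Poi}_\lambda(y)/\mathrm{Poi}_\lambda(y-1)=\lambda/y$. So for large $m$, the mass of $[m,\infty)$ is at most twice that of $m$, and every smaller number has at least the mass of $m$. For large $y$, uniformly in $U$, it follows that $\mathrm{Poi}_\lambda(y\mid U)$ is

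- between $1/2$ and $1$ if $k=0$;
- between $\lambda/(2y)$ and $\lambda/y$ if $k=1$;
- at most $\lambda^2/(y(y-1))$ if $k\ge2$.

Take the last bound as $\varepsilon_y$ for large $y$, and $\varepsilon_y=1$ for the remaining $y$. Then (2) holds, with a suitable $C$, for $\mu=\mathrm{Poi}_\lambda$ and any Poisson or geometric $\nu$. Strictness follows from $\mathrm{Poi}_\lambda\preceq\mathrm{Geo}_{p/2}\prec\mathrm{Geo}_p$.

Finally, the hazard rate of $\mathrm{Poi}_\lambda$ is bounded away from $0$, while $\sum_y\lambda/(y+1)=\infty$. So $can\prec\mathrm{Poi}_\lambda$ by Theorem 11. $\square$

This gain from heavier tails does not extend to power laws. These can be neither improved nor worsened.

**Theorem 14** *Let $\zeta=\mathrm{Zipf}_\alpha$, let $\nu$ be a distribution and let $w(x)=\nu(x)/\zeta(x)$. The following are equivalent.*

**(a)** $\zeta\preceq\nu$.

**(b)** $\nu\preceq\zeta$.

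**(c)** *There is a $B\ge 1$ such that $1/B\le w(z)/w(y)\le B$ whenever $y\le z\le y^2$.*

**Proof.** We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

Assume (c). By iteration, $w(z)\asymp w(y)$ on $y^\delta\le z\le y^L$ for any fixed $0<\delta<1<L$. Iteration also shows that $w(x)$ and $1/w(x)$ grow at most like a power of $\log x$. Choose $\delta$ and $L$ with $\alpha(1-\delta)>1$ and $L(\alpha-1)>\alpha$, and let $y\in U$ be large.

If $\min U<y^\delta$, then $\zeta(y\mid U)$ and $\nu(y\mid U)$ are both at most $y^{-\alpha(1-\delta)+o(1)}$, which is summable. Otherwise let $U'=U\cap[0,y^L]$. Both distributions give $(y^L,\infty)$ less mass than $y$, and $w\asymp w(y)$ on $U'$. Hence
$$\zeta(y\mid U)\asymp\zeta(y\mid U')\asymp\nu(y\mid U')\asymp\nu(y\mid U).$$
By Theorem 10, (a) and (b) both hold.

Now assume (a) or (b), and write the assumed relation as $\mu_1\preceq\mu_2$. Apply (2) to $V\cup\{y\}$ and use $\theta/(1+\theta)\ge\min\{1,\theta\}/2$. After doubling $C$ and all $\varepsilon_y$, we get, for all $y$ and all nonempty $V$,
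$$\min\Big\{1,\frac{\mu_1(y)}{\mu_1(V)}\Big\}\le C\,\frac{\mu_2(y)}{\mu_2(V)}+\varepsilon_y. \tag{3}$$
It suffices to prove (c) for large $y$, so all arguments below are taken to be large.

*Step 1: $w(y)\asymp w(z)$ for $z/2\le y\le2z$.* By symmetry, it suffices to prove one of the two inequalities. In case (a), take $V=\{z\}$ in (3). The left side is at least $2^{-\alpha}$ and $\varepsilon_y\to0$, so $\nu(z)\lesssim\nu(y)$.

In case (b), (3) shows for large $x$ that
$$\zeta(V)\ge2C\zeta(x)\quad\text{implies}\quad\nu(V)\ge\nu(x).$$
Choose an integer $L$ such that $\zeta(z)\ge2C\zeta(x)$ whenever $x\ge Lz$. Then choose a constant $m$ such that $V=[Lz,Lz+m)$ satisfies $\zeta(V)\ge2C\zeta(y)$ for all large $z$ and all $y\ge z/2$. Using the implication twice gives $\nu(y)\le\nu(V)\le m\,\nu(z)$.

By iteration, $w(y)\asymp w(z)$ whenever $y\asymp z$.

*Step 2: distant arguments.* Let $\bar w(V)=\nu(V)/\zeta(V)$. Call $(y,V)$ *admissible* if $\theta=\zeta(y)/\zeta(V)$ satisfies $2\varepsilon_y\le\theta\le1/(C+1)$. Since $\nu(y)/\nu(V)=\theta\,w(y)/\bar w(V)$, inequality (3) gives for admissible pairs
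$$\bar w(V)\le2C\,w(y)\ \text{ in case (a)},\qquad w(y)\le(C+1)\,\bar w(V)\ \text{ in case (b)}.$$
Let $u=w$ in case (a) and $u=1/w$ in case (b), and put $\beta=\alpha/(\alpha-1)$.

First let $L'z\le n\le z^\beta$, where $L'$ is a large constant. Since $(\varepsilon_y)$ is summable, some $y\in[n,2n)$ has $\varepsilon_y=o(1/n)$. For $V=\{z\}$ we have $2^{-\alpha}/n\le\theta\le(2/L')^\alpha$, so $(y,V)$ is admissible. Step 1 replaces $y$ by $n$ and also covers $z\le n\le L'z$. Thus
$$u(z)\lesssim u(n)\qquad\text{for }z\le n\le z^\beta .$$

Second, let $V=[m,2m)$ with $m=\lfloor\kappa y^\beta\rfloor$. Here $\theta\asymp y^{-\alpha}m^{\alpha-1}\asymp\kappa^{\alpha-1}$. So $(y,V)$ is admissible for a small constant $\kappa>0$ and all large $y$. By Step 1, $\bar w(V)\asymp w(\lfloor y^\beta\rfloor)$, and hence $u(\lfloor y^\beta\rfloor)\lesssim u(y)$.

For $y\le z\le y^\beta$ we now have
$$u(y)\lesssim u(z)\lesssim u(\lfloor y^\beta\rfloor)\lesssim u(y).$$
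As $\beta>1$, a bounded number of iterations gives (c). $\square$

**Corollary 15** *Power laws with different exponents are incomparable. Each power law is incomparable with $can$ and with all Poisson and geometric distributions. There is neither a best nor a worst source.*

**Proof.** Condition (c) fails for each pair of distributions mentioned. Both conditions of Theorem 11 fail for a power law. A best or worst source would be comparable with $\mathrm{Zipf}_2$ and $\mathrm{Zipf}_3$. It would therefore be a distribution equivalent to both, which is impossible. $\square$

By Corollary 6, these incomparabilities also hold for **ConsPart** and **RConsPart**.

## 7 Class-Consistent Learners

A learner which may fail on data outside the target class can make use of several arguments jointly, so single keys no longer describe its power. Call a recursive family $\mathcal D$ of nonempty finite sets *monotone* if there is an ordering $\sqsubset$ such that $D\in\mathcal D$ and $x\sqsubset\mathrm{top}(D)$ imply $D\cup\{x\}\in\mathcal D$. The families in Lemma 8 are a special case.

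**Theorem 16** *For sources $\mu$ and $\nu$, the following are equivalent.*

**(a)** $\mathbf{ConsPart}^\mu\subseteq\mathbf{ConsPart}^\nu$.

**(b)** $\mathbf{RConsPart}^\mu\subseteq\mathbf{ConsPart}^\nu$.

**(c)** *Every monotone family which is recurrent for $\mu$ is recurrent for $\nu$.*

**Proof.** Clearly (a) implies (b).

Assume (c), and let $M$ $\mathbf{ConsPart}^\mu$-identify $\mathcal C$. For a finite function $\eta$, let $h(\eta)$ be the maximum of $\|\eta\|$ and all $\Phi_d(x)$ with $\eta'\subseteq\eta$, $d\in H_M(\eta')$ and $x\in\mathrm{dom}(\eta')$. Then $h$ is partial recursive, is defined on the finite parts of members of $\mathcal C$, and does not decrease when $\eta$ is extended. Let $F(\sigma)$ consist of those $e\le|\sigma|$ with $\Phi_e(x)\le h(\mathrm{content}(\sigma))$ and $\varphi_e(x)=y$ for all $(x,y)\in\mathrm{content}(\sigma)$.

For $f\in\mathcal C$, take $e$ from Lemma 4(a). The family
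$$\Big\{D\neq\emptyset:\max_{x\in D}\max\{x,\Phi_e(x)\}\le h(f|_D)\Big\}$$
is recursive and recurrent for $\mu$. It is monotone for the ordering which sorts by $\max\{x,\Phi_e(x)\}$ and breaks ties by size. So it is recurrent for $\nu$, and $M_F$ $\mathbf{ConsPart}^\nu$-identifies $\mathcal C$. This proves (a).

Finally, let $\mathcal D$ be monotone with respect to $\sqsubset$, recurrent for $\mu$ and not recurrent for $\nu$. We refute (b). Let $x_0$ be the $\sqsubset$-least number, let $\ell$ be a length bound for $\nu$, and let $M_0,M_1,\ldots$ list all learners.

Define partial recursive functions $f_i$, uniformly in $i$, along $\sqsubset$. Put $f_i(x_0)=i+1$. Suppose that $y\ne x_0$ and that $f_i(x)$ is defined for all $x\sqsubset y$. A *$y$-test* is a sequence $\sigma$ such that

- $\mathrm{top}(\arg(\sigma))=y$, $\arg(\sigma)\notin\mathcal D$ and $|\sigma|\le\ell(\max\arg(\sigma))$;
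- $\sigma$ agrees with $f_i$ on its arguments other than $y$, and gives $y$ a value in $\{1,\ldots,y+1\}$.

Wait until $M_i$ has converged on all of the finitely many $y$-tests. Then let $f_i(y)$ be the least $v\in\{1,\ldots,y+1\}$ such that $M_i(\sigma)\ge y$ for all $y$-tests $\sigma$ containing $(y,v)$, if there is one. If $M_i$ is consistent on all $y$-tests, such a $v$ exists, because each index below $y$ excludes at most one value.

Say that $\sigma$ *calls* $i$ if it contains $(x_0,i+1)$, contains no value $0$, and satisfies $\arg(\sigma)\in\mathcal D$. Let $\mathcal C$ consist of all total $f_i$, together with those $f\in\mathcal Z$ for which every sequence from $f$ that calls some $i$ is also from $f_i$.

Let $F(\sigma)=\{ext(\sigma)\}$ if $\sigma$ contains a value $0$. If $\sigma$ calls $i$, let $F(\sigma)$ consist of a fixed index of $f_i$, computed from $i$. Otherwise let $F(\sigma)=\emptyset$. Then $F$ is total, and it yields only consistent indices on sequences from members of $\mathcal C$. On a text for $f\in\mathcal C\cap\mathcal Z$, it converges to a singleton. If $f_i$ is total, then under $\mu$ almost surely infinitely many prefixes of $T_{f_i}$ call $i$. By Lemma 3, $\mathcal C\in\mathbf{RConsPart}^\mu$.

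Suppose that $M_i$ $\mathbf{ConsPart}^\nu$-identifies $\mathcal C$. We show by induction along $\sqsubset$ that $f_i$ is total. Let $\sigma$ be a $y$-test, and let $\tau$ be a calling sequence from its 0-extension. Then $\mathrm{content}(\tau)\subseteq\mathrm{content}(\sigma)$. If $y\in\arg(\tau)$, monotonicity would give $\arg(\sigma)\in\mathcal D$. So $y\notin\arg(\tau)$, and hence $\tau$ is from $f_i$ and calls $i$. Thus the 0-extension of $\sigma$ is in $\mathcal C$. It follows that $M_i$ is consistent on all $y$-tests and that $f_i(y)$ is defined.

Therefore $f_i\in\mathcal C$. Under $\nu$, almost surely almost every $T_{f_i}[n]$ is a $y$-test for $y=\mathrm{top}(S_n)$. For these $n$ we have $M_i(T_{f_i}[n])\ge\mathrm{top}(S_n)$, which tends to infinity. So $M_i$ outputs no index infinitely often, a contradiction. $\square$

**Theorem 17** *There are distributions $\mu,\nu$ whose ratio is bounded above and below, so that $\mathbf{TConsPart}^\mu=\mathbf{TConsPart}^\nu$, but for which $\mathbf{RConsPart}^\mu\not\subseteq\mathbf{ConsPart}^\nu$.*

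**Proof.** Divide $\mathbb N$ into consecutive blocks. Block $t\ge1$ consists of a set $K_t$ of $t$ numbers, followed by one number $z_t$. Let $\mu$ give mass $c_t=c\,8^{-t}/t!$ to each element of $K_t$ and mass $c_t/2$ to $z_t$, where $c$ is the normalizing constant. The blocks after block $t$ have total mass at most $c_t/2$. Obtain $\nu$ by multiplying the mass of every $z_t$ by $4$ and normalizing again. By Theorem 10, $\mu\equiv\nu$.

Let $\mathcal D$ consist of the finite sets $D$ with $K_t\subseteq D\subseteq[0,z_t)$ for some $t$. This family is monotone for the natural ordering. Let $A_t$ be the event that all of $K_t$ is drawn before any number $\ge z_t$. Then $\mathcal D$ is recurrent iff almost surely infinitely many $A_t$ occur. These events are independent, because $A_t$ is independent of the subsequence of draws $\ge z_t$, which determines all later events.

If $[z_t,\infty)$ has $\rho$ times the mass of one element of $K_t$, then $A_t$ has probability $\prod_{j=1}^t j/(j+\rho)$. Under $\mu$ we have $\rho\le1$, so this is at least $1/(t+1)$. Under $\nu$ we have $\rho\ge2$, so it is at most $2/((t+1)(t+2))$. Hence $\mathcal D$ is recurrent for $\mu$ but not for $\nu$, and Theorem 16 applies. $\square$

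Condition (c) of Theorem 16 is necessary for inclusion between the **RConsPart** criteria as well. The learner built from it, however, need not be total.

**Open Problem 18** *Does condition (c) of Theorem 16 imply $\mathbf{RConsPart}^\mu\subseteq\mathbf{RConsPart}^\nu$?*

## 8 Conclusion

We determined how the power of consistent partial learners depends on the distribution of the data. For learners consistent on all inputs, Theorem 10 reduces the comparison of any two distributions to an inequality between their conditional probabilities.

The canonical text turns out to be a minimal source (Theorem 11). The Poisson distributions lie strictly above it, followed by a strict chain of geometric distributions (Theorem 13). Each power law is comparable only with distributions of exactly its own power (Theorem 14), so no distribution is optimal.

For class-consistent learners, the comparison with the canonical text is the same. The comparison between distributions is governed by monotone families and is strictly finer (Theorems 16 and 17). The exact comparison of two distributions for total class-consistent learners remains open.

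## References

[1] Dana Angluin. *Identifying languages from stochastic examples*. Technical Report YALEU/DCS/RR-614, Yale University, 1988.

[2] Janis Bārzdiņš. Inductive inference of automata, functions and programs. *American Mathematical Society Translations, Series 2*, 109:107–112, 1977.

[3] George Barmpalias and Frank Stephan. Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303, 2017.

[4] Ziyuan Gao and Frank Stephan. Confident and consistent partial learning of recursive functions. *Theoretical Computer Science*, 558:5–17, 2014.

[5] Ziyuan Gao, Frank Stephan and Sandra Zilles. Combining models of approximation with partial learning. arXiv:1507.01215, 2015.

[6] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[7] Gunter Grieser. Reflective inductive inference of recursive functions. *Theoretical Computer Science*, 397:57–69, 2008.

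[8] Edwin Hewitt and Leonard J. Savage. Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, 80:470–501, 1955.

[9] Sanjay Jain and Frank Stephan. Consistent partial identification. In *Proceedings of the 22nd Conference on Learning Theory (COLT)*, 2009.

[10] Shyam Kapur and Gianfranco Bilardi. Language learning from stochastic input. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory (COLT)*, 1992.

[11] Daniel Osherson, Michael Stob and Scott Weinstein. *Systems that Learn*. MIT Press, 1986.

[12] Peter Rossmanith. Learning from random text. In *Algorithmic Learning Theory*, Springer LNAI 1720:132–144, 1999.

[13] R. W. Shorrock. On record values and record times. *Journal of Applied Probability*, 9:316–326, 1972.
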